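\documentclass[a4paper,11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\q}{\mathopen?}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2}}

\title{The Characterization of Answerhood, Directly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Groenendijk and Stokhof's \emph{partition theory}, one question entails
another if settling the first settles the second. Shan and ten Cate (2002)
characterized this relation for first order questions over constant domain
models: $\q\phi$ entails $\q\psi$, given a sentence~$\chi$, exactly when
$\chi$ makes $\psi$ equivalent to a formula built from rigid instances
of~$\phi$ and rigid identities. Their proof leaves the hard part to Craig's
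interpolation theorem.

We give a short direct proof of the same theorem, using only compactness and
the Tarski--Vaught test. The idea is to write down Henkin's witness axioms
twice, with different witnesses, once for~$\psi$ and once for~$\neg\psi$.
The argument extends to sets of questions and to languages without equality.
We compare it with the classical routes through interpolation in three
respects: the \emph{common domain} (how two structures become two worlds),
\emph{separation} (how a single formula is found), and \emph{quantifiers}
(how the witnesses are removed).
\end{abstract}

\section{Entailment between questions}
\label{s:entailment}

For \citet{gs}, to ask a question is to sort the possible worlds according to
its complete answer. We recall the first order version of this theory, as it
is set up by \citet{stc} following \citet{groenendijk}.

The language is first order, with equality~$\approx$. Each function symbol is
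marked as \emph{rigid} or \emph{non-rigid}, and constants count as function
symbols. Every formula~$\phi$ gives a question~$\q\phi$, which asks for the
extension of~$\phi$. Thus $\q Kxy$ might render \emph{Who knows whom?}, and
$\q\exists x\forall y\,Kxy$ then renders \emph{Does somebody know everybody?}

A \emph{model} $M=(W,D,I)$ attaches a first order structure to each world
$w\in W$. These structures must have the same non-empty domain~$D$ and must
interpret the rigid symbols alike. A question groups together the worlds at
which its formula has the same extension:
\begin{equation}
[\q\phi]_M=\{\,(w,w')\in W^2\mid \forall g\colon
   M,w,g\models\phi\Leftrightarrow M,w',g\models\phi\,\}.
\end{equation}
Let $\chi$ be a sentence, thought of as the common ground, and write
$M\models\chi$ if it holds at every world. Entailment \emph{in the
context}~$\chi$ is defined by
\begin{equation}
\q\phi\models_\chi\q\psi\quad\text{iff}\quad
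[\q\phi]_M\subseteq[\q\psi]_M\text{ whenever }M\models\chi.
\end{equation}
The subscript is dropped when $\chi$ is a tautology. For a set~$\Phi$ of
formulas, $\q\Phi\models_\chi\q\psi$ is defined in the same way from
$[\q\Phi]_M=\bigcap_{\phi\in\Phi}[\q\phi]_M$.

\begin{definition}[Answerhood]
A sentence $\psi$ is an \emph{answer} to $\q\phi$ if $\q\phi\models\q\psi$.
\end{definition}

\noindent
Shan and ten Cate described the answers, and more generally the entailed
questions, by their syntactic form. How much logic does it take to establish
their description? As the next section shows, two of the first facts of model
theory are enough.

\section{A direct proof of the characterization}
\label{s:proof}

We begin with the syntactic notions and the easy half of the
characterization, all from \citet{stc}.

\begin{definition}[Rigidity]
A term is \emph{rigid} if all its function symbols are. A \emph{rigid
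identity} is an equation between rigid terms. A \emph{rigid instance}
of~$\phi$ is a formula~$\phi^\sigma$, where $\sigma$ substitutes rigid terms
for free variables. As usual, bound variables are renamed to avoid capture.
\end{definition}

\begin{definition}[Development]
The \emph{developments} of~$\phi$ form the least set that contains the rigid
instances of~$\phi$ and the rigid identities and is closed under $\neg$,
$\land$, $\lor$, $\exists$ and~$\forall$. We write $\phi\leq\vartheta$ if
$\vartheta$ is a development of~$\phi$.
\end{definition}

\begin{theorem}\label{t:easy}
If $\phi\leq\vartheta$, then $\q\phi\models\q\vartheta$.
\end{theorem}

\begin{proof}
A rigid term has the same value at all worlds. So two worlds that agree
on~$\phi$ under all assignments also agree in this way on its rigid instances
and on the rigid identities. The connectives preserve such agreement, and so
do the quantifiers, the domain being constant.
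\end{proof}

For the converse, picture a proponent of~$\psi$ and an opponent who take turns
naming individuals $u_1,v_1,u_2,v_2,\dots$, each supplying witnesses for the
existential statements true in her own world. In the end the same names make
up a full domain for both worlds. If $\q\phi$ entails~$\q\psi$, the two
parties must therefore disagree on a development of~$\phi$. By compactness,
one development~$\beta$ and finitely many turns always suffice. The formula
$\exists u_1\forall v_1\cdots\exists u_n\forall v_n\,\beta$ then
expresses~$\psi$.

Call a first order structure~$A$ together with an assignment~$g$ to all the
variables a \emph{situation}. For a set~$\Gamma$ of formulas,
$\Gamma\models\beta$ means that every situation satisfying~$\Gamma$
satisfies~$\beta$. A formula~$\beta$ \emph{separates} $\Gamma$ from~$\Delta$
if $\Gamma\models\beta$ and $\Delta\models\neg\beta$. We use two facts.
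\begin{description}
\item[Compactness] If no situation satisfies a set of formulas, then the same
  is true of one of its finite subsets.
\item[Tarski--Vaught test] Let $S$ be a subset of a structure~$A$ that meets
  every non-empty subset of~$A$ definable with parameters from~$S$. Then $S$
  is the domain of a substructure in which every formula, under every
  assignment into~$S$, has the same truth value as in~$A$.
\end{description}
The second is due to \citet{tv}. (The singletons $\{f(\vec a)\}$ show that $S$
is closed under the functions. The rest is an induction on formulas, in which
the hypothesis is the step for~$\exists$.)

\begin{theorem}[Shan and ten Cate]\label{t:main}
Let $\phi$ and $\psi$ be formulas and $\chi$ a sentence such that
$\q\phi\models_\chi\q\psi$. Then $\phi$ has a development~$\vartheta$, whose
free variables are among the free variables~$\vec y$ of~$\psi$, such that
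$\chi\models\forall\vec y\,(\psi\leftrightarrow\vartheta)$.
\end{theorem}

\begin{proof}
Symbols outside $\phi$, $\psi$ and $\chi$ play no role, so we may take the
language to be countable. List all formulas that begin with~$\exists$ as
$\exists x_1\alpha_1,\ \exists x_2\alpha_2,\dots$. Choose distinct variables
$u_1,v_1,u_2,v_2,\dots$ such that $u_n$ and $v_n$ occur neither in~$\psi$ nor
in the first $n$ formulas of the list. Put
\begin{equation}\label{e:witness}
\begin{aligned}
\Gamma_n&=\{\chi,\psi\}\cup
  \{\,\exists x_i\alpha_i\to\alpha_i[u_i/x_i]\mid 1\le i\le n\,\},\\
\Delta_n&=\{\chi,\neg\psi\}\cup
  \{\,\exists x_i\alpha_i\to\alpha_i[v_i/x_i]\mid 1\le i\le n\,\},
\end{aligned}
\end{equation}
and let $\Gamma=\bigcup_n\Gamma_n$ and $\Delta=\bigcup_n\Delta_n$.

\step{1}{Any two situations $(A,g)\models\Gamma$ and $(B,h)\models\Delta$
disagree on some development of~$\phi$.}

Suppose that they agree on all developments. A non-empty subset of~$A$
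definable with parameters from the range of~$g$ has the form
$\{\,a\mid A,g[x_i\mapsto a]\models\alpha_i\,\}$ for some~$i$, so it contains
$g(u_i)$ by~\eqref{e:witness}. By the Tarski--Vaught test, we may shrink $A$
to the range of~$g$. In the same way, we shrink $B$ to the range of~$h$.

The two situations agree on all identities between variables, so
$g(z)\mapsto h(z)$ is a well-defined bijection from $A$ to~$B$. Identify the
domains along it, so that $g=h$. Every tuple of individuals is the value of a
tuple of variables. Hence agreement on the formulas $f(\vec z)\approx z'$
shows that each rigid~$f$ has the same interpretation in $A$ and~$B$, and
agreement on the instances $\phi(\vec z)$ shows that $\phi$ has the same
extension. So $A$ and $B$ are the two worlds of a model of~$\chi$, and
$\q\phi$ groups them together. But they disagree on~$\psi$ under~$g$, contrary
to $\q\phi\models_\chi\q\psi$.

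\step{2}{For some $n$, a development separates $\Gamma_n$ from~$\Delta_n$.}

Let $s$ be a situation satisfying~$\Gamma$. By Step~1 and closure under
negation, the developments true in~$s$ cannot all be satisfied together
with~$\Delta$. By compactness, $\Delta\models\neg\beta_s$ for some finite
conjunction~$\beta_s$ of them. Since each~$s$ satisfies its own~$\beta_s$, the
set $\Gamma\cup\{\,\neg\beta_s\mid s\models\Gamma\,\}$ is unsatisfiable. By
compactness, $\Gamma$ entails a finite disjunction~$\beta$ of
formulas~$\beta_s$. (Read an empty conjunction as $\phi\lor\neg\phi$ and an
empty disjunction as $\phi\land\neg\phi$.) This development separates $\Gamma$
from~$\Delta$. By compactness once more, it separates some $\Gamma_n$
from~$\Delta_n$.

\step{3}{If $n\ge1$ and $\beta$ separates $\Gamma_n$ from~$\Delta_n$, then
$\exists u_n\forall v_n\,\beta$ separates $\Gamma_{n-1}$ from~$\Delta_{n-1}$.}

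Neither $u_n$ nor $v_n$ is free in $\Gamma_{n-1}$, $\Delta_{n-1}$ or
$\exists x_n\alpha_n$. In a situation satisfying $\Gamma_{n-1}$, reset $u_n$
to a witness for $\exists x_n\alpha_n$, if there is one. Then $\Gamma_n$
holds, and with it~$\beta$, whatever the value of~$v_n$. In a situation
satisfying $\Delta_{n-1}$, give $u_n$ any value, and reset $v_n$ to a witness
for $\exists x_n\alpha_n$, if there is one. Then $\Delta_n$ holds, so $\beta$
fails.

\medskip
Starting from Step~2 and applying Step~3 $n$ times, we reach a development
that separates $\{\chi,\psi\}$ from $\{\chi,\neg\psi\}$. It still does so
after we universally quantify its free variables other than~$\vec y$, since
these are free in neither set. The result is the required~$\vartheta$.
\end{proof}

For an example, take the question \emph{Who knows whom?}\ ($\q Kxy$), and let
$\psi$ say that the party is on. Suppose it is common ground that the host
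knows everybody if the party is on, and that otherwise nobody knows their own
neighbor:
\begin{equation}
\chi=(\psi\to\forall y\,Kcy)\land(\neg\psi\to\forall x\,\neg Kxf(x)),
\end{equation}
with $c$ and $f$ non-rigid. Let the list begin with $\exists x\,(x\approx c)$
and $\exists x\,(x\approx f(u_1))$. The proponent names the host as~$u_1$, and
the opponent names that person's neighbor as~$v_2$. So $Ku_1v_2$ separates
$\Gamma_2$ from~$\Delta_2$. Up to vacuous quantifiers, Step~3 turns this into
$\exists u_1\forall v_2\,Ku_1v_2$: in this context, \emph{The party is on}
amounts to \emph{Somebody knows everybody}.

Theorems \ref{t:easy} and~\ref{t:main} together give the characterization.

\begin{corollary}
For formulas $\phi,\psi$ and a sentence~$\chi$, we have
$\q\phi\models_\chi\q\psi$ iff $\psi$ is equivalent, given~$\chi$, to a
development of~$\phi$. In particular, the answers to~$\q\phi$ are the
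sentences equivalent to developments of~$\phi$.
\end{corollary}

Shan and ten Cate also state two variants, and the argument yields both.
Developments of a set~$\Phi$ are defined as before, allowing rigid instances
of any member of~$\Phi$.

\begin{theorem}\label{t:variants}
Theorem~\ref{t:main} holds with any non-empty set~$\Phi$ of formulas in place
of~$\phi$. Moreover, if equality does not occur in $\Phi$, $\psi$ or~$\chi$,
then $\vartheta$ can be chosen without equality.
\end{theorem}

\begin{proof}
For a countable language, the first claim has the same proof. If there are
$\kappa$ symbols, with $\kappa$ uncountable, use $\kappa$ variables and index
the list by the ordinals below~$\kappa$. Step~2 retains the witness axioms for
finitely many indices, and Step~3 removes them from the largest index down.
The added variables end up bound and can be renamed.

For the second claim, count only developments without equality, but keep all
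the witness axioms. Steps 2 and~3 are unchanged. In Step~1, shrink $A$ and $B$
as before, but take as common domain the set~$D$ of rigid terms. Evaluation
under~$g$ is a surjection $\pi\colon D\to A$. Define a structure $A'$ on~$D$ as
follows. A rigid~$f$ sends $\vec t$ to the term $f(\vec t\,)$; a non-rigid~$f$
sends $\vec t$ to some $\pi$-preimage of $f^A(\pi\vec t\,)$; and a predicate
holds of~$\vec t$ iff it holds of $\pi\vec t$ in~$A$. Then $\pi$ commutes with
all the functions. An assignment~$\sigma$ into~$D$ is a substitution of rigid
terms, and for $\alpha$ without equality,
\begin{equation}
A',\sigma\models\alpha\iff A,\pi\circ\sigma\models\alpha
\iff A,g\models\alpha^\sigma.
\end{equation}
The first equivalence follows by induction on~$\alpha$, using surjectivity for
the quantifiers, and the second is the substitution lemma. Define $B'$ from
$(B,h)$ likewise. Then $A'$ and $B'$ are the two worlds of a model of~$\chi$.
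They agree on each member of~$\Phi$ under every~$\sigma$, and they disagree
on~$\psi$ under the identity substitution. This is the same contradiction as
before.
\end{proof}

\section{Comparing proofs of the characterization}
\label{s:comparing}

The original proof of Theorem~\ref{t:main} \citep{stc,tcs} doubles the
non-rigid vocabulary, translates question entailment into first order
entailment, and applies the interpolation theorem of \citet{craig}. It treats
atomic questions first and reduces the others to them with a fresh predicate.
The result can also be read as a case of the projective Beth theorem
\citep[see][Sect.~5]{benthem}.

Either citation contains the whole difficulty, because interpolation follows
back in a few lines. Let $\gamma\models\delta$ for sentences $\gamma$
and~$\delta$. Make just their shared function symbols rigid, and let $\Phi$
consist of $x\approx x$ and one formula $P\vec x$, with distinct variables,
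for each shared predicate. Take a fresh proposition letter~$p$, and put
$\chi=(p\land\gamma)\lor(\neg p\land\neg\delta)$. Two worlds of a model
of~$\chi$ that agreed on~$\Phi$ but not on~$p$ would combine into a structure
satisfying $\gamma\land\neg\delta$. Hence $\q\Phi\models_\chi\q p$, and
Theorem~\ref{t:variants} gives a sentence~$\vartheta$ in the shared vocabulary
with $\chi\models p\leftrightarrow\vartheta$. Making $p$ true shows
$\gamma\models\vartheta$, and making it false shows $\vartheta\models\delta$.
(This is the known equivalence of projective definability with interpolation;
see \citealp{vaananen}.)

Our proof should therefore be measured against the original reduction
\emph{together with} a proof of interpolation. Its three steps give three
points of comparison.
\begin{description}
\item[Common domain] How do two structures become two worlds? We restrict both
  to the values of the variables.
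\item[Separation] How is a single formula found? We apply compactness to two
  sets that are written down in advance.
\item[Quantifiers] How are the witnesses removed? We bind them with a fixed
  alternating prefix.
\end{description}

\subsection{Common domain}

Many model-theoretic proofs first obtain two structures that satisfy the same
sentences of the shared vocabulary, and then have to make their reducts
isomorphic. This can be done with alternating elementary chains, as in the
usual proof of the consistency theorem of \citet{robinson}, or by coding
back-and-forth sequences into a first order theory, as in Lindstr\"om's proof.
\citet{vaananen} presents the latter, and names the proof by saturated models
as probably the quickest. That proof rests on existence and uniqueness
theorems for saturated models. It also needs a set-theoretic hypothesis, or a
way around one, such as special or recursively saturated models \citep{bs}.

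In Step~1 no structure is extended and there is no back-and-forth
construction. Both structures come indexed by the variables, and the bijection
is $g(z)\mapsto h(z)$.

\subsection{Separation}

The closest earlier argument, and the most elementary one we know, is the
proof by inseparable theories that goes back to \citet{henkin63}; see
\citet[Theorem~2.2.20]{ck}. It builds two theories by a joint recursion. Each
sentence is tested in turn, is added if the pair remains inseparable, and then
receives a witness if it is existential. One verifies that the limit pair is
inseparable, that each theory is maximal consistent, and that their common part
is maximal consistent too. Two of our ideas come from that proof: identifying
the structures through their witnesses, and quantifying a fresh witness out of
a separating formula.

What we remove is the recursion on theories, with its case distinctions and
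its maximality arguments. A witness axiom in conditional form can be added
without knowing whether its antecedent holds, so nothing has to be decided,
and \eqref{e:witness} is the entire construction. What remains is Step~2, the
routine compactness argument familiar from preservation theorems. Laying down
conditional axioms in advance is the simplification that \citet{hasenjaeger}
made to the completeness proof of \citet{henkin49}; see also \citet{smullyan}.
Here we use two interleaved copies of those axioms, so that each side's
witnesses are unconstrained on the other side.

\subsection{Quantifiers}

Proof-theoretic arguments compute an interpolant from a cut-free derivation or
a closed tableau, with a case for each rule \citep[Sect.~6.1]{tcc}. Nearer to
Step~3 is the two-stage method of \citet{kk}, surveyed by \citet{wernhard},
which finds a ground interpolant and then prefixes quantifiers to it. That
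method passes through Skolem forms and Herbrand's theorem, orders the
quantifiers by the nesting of terms, and treats equality by added axioms.
Alternating prefixes in which two players jointly enumerate a structure are
also known from the game sentences of \citet{svenonius} and \citet{vaught},
which give another route to interpolation.

Step~3 needs no calculus, normal form or infinite formula. It never looks
inside~$\beta$, so complex questions, function symbols and equality require no
extra cases. The proof-theoretic methods do offer something that ours does
not, namely a way to read a development off a given derivation.

\section{Conclusion}

We proved Shan and ten Cate's characterization of question entailment in its
original generality, from compactness and the Tarski--Vaught test. Once the
two lists of witness axioms are written down, three observations remain:
\begin{enumerate}
\item situations for the two sides that agreed on all developments would form
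  a countermodel to the entailment;
\item so one development separates the sides, using finitely many witnesses;
  and
\item quantifying those witnesses gives a development equivalent to~$\psi$ in
  the given context.
\end{enumerate}
The theorem is Shan and ten Cate's, and the ingredients are classical. Our
contribution is their arrangement, which dispenses both with the reduction to
interpolation and with the constructions that the standard proofs of
interpolation require.

\end{document}
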